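\documentclass[aps,pra,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage[T1]{fontenc}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}

\begin{document}

\title{Single Photon and Cat State Quantum Filters from a Linear Wave Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the master equations and quantum filters of Gough,
James, Nurdin and Combes. The system has bounded coefficients, the output is
measured by ideal homodyne detection or photon counting, and the input is a
superposition or mixture either of a single photon and the vacuum or of
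finitely many coherent states. Uniqueness for one linear ordinary differential
equation identifies the joint wave function as a function of the measurement
record. All four filters then follow from the classical product and quotient
rules, without an ancilla, the quantum It\^o formula or a discretization of time.
\end{abstract}

\maketitle

\section{Background and Motivation}

Travelling pulses that contain one photon, or a superposition of coherent
states (a cat state), are natural carriers of quantum information. When such a
pulse scatters from an atom or a cavity and the outgoing light is recorded, one
wants to know the state of the scatterer given the record. For vacuum input the
answer is Belavkin's quantum filter \cite{Bel92,BarBel91,BHJ07}. Gough, James,
Nurdin and Combes \cite{GJNC} found the homodyne and photon counting filters for
superpositions and mixtures of
\begin{itemize}
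\item[(a)] the vacuum and a single photon wave packet, or
\item[(b)] finitely many continuous-mode coherent states.
\end{itemize}
The single photon master equation goes back to Gheri et al.\ \cite{Gheri}.

We know of three routes to these filters. The first enlarges the system. In
\cite{GJNC} a vacuum-driven ancilla is cascaded with the system, the vacuum
filter is applied to the pair, and a comparison of differentials transfers the
result to the original problem; see also \cite{GJN14,Dab16}. In
\cite{GJN13,SZX16} the ancilla is instead entangled with the input, and the
filter for the enlarged system is derived afresh by quantum It\^o calculus. The
second route, taken by Baragiola and Combes \cite{BC17} for Fock states, expands
Kraus operators over an infinitesimal interval, one detector at a time. The
third, due to D\k{a}browska, Sarbicki and Chru\'sci\'nski \cite{DSC17} for the
photon and to D\k{a}browska \cite{Dab17} for cat states, replaces the field by a
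chain of qubits and lets the time step tend to zero. The last two routes need no
ancilla, but a theorem about the continuous model then requires a justification
of the limit.

In this article we solve for the wave function directly in continuous time. We
diagonalize the measured process up to time $t$, so that the joint state vector
becomes a function $\Psi_t$ of the record. Its values lie in
``system''$\,\otimes\,$``field after time $t$''. For a pure input, Born's rule
says that the filter is
\begin{equation}
\pi_t(X)=\frac{\langle\Psi_t,X\Psi_t\rangle}{\langle\Psi_t,\Psi_t\rangle}.
\end{equation}
For the inputs (a) and (b), the system components of $\Psi_t$ obey a classical
linear stochastic equation. To verify this one pairs them with an exponential
vector, and finds the ordinary differential equation that defines the quantum
evolution. The rest is classical calculus. No filtering theorem is assumed, not
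even for the vacuum. There is no second model to compare with the first, no
ansatz for the filter and no continuum limit, and one computation serves both
inputs and both detectors until the final normalization.

The ingredients have a history. Linear stochastic wave equations, and their
derivation by diagonalizing the measured process, are standard for vacuum and
coherent inputs \cite{Bel92,GG94,BG13}. Testing against exponentials is the idea
behind Belavkin's generating functional method \cite{Bel92}. The closest earlier
work is \cite{DSC17,Dab17}: our vectors $\psi^k$ are continuous-time versions of
the conditional vectors used there, and our Eq.~(\ref{Psi-a}) corresponds to
Eq.~(13) of \cite{DSC17}. In continuous time the closest argument is the
reference method of \cite[Sec.~3.6]{GJN13}, which uses a linear operator
equation on the enlarged system. Our contribution is the exact identification of
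the conditional vectors from the definition of the evolution, and the short
complete proof that results.

Section~\ref{sec:model} fixes the model, states the equations to be proved and
collects the classical tools. Section~\ref{sec:photon} gives the proof for (a),
and Section~\ref{sec:cat} supplies the three steps that differ for (b).
Section~\ref{sec:end} concludes.

\medskip\noindent\textbf{Notation.}
Inner products are linear on the right, and $X$ is a bounded operator on the
separable system space $\fh$. The system is specified by bounded operators
$G=(S,L,H)$, with $S$ unitary and $H$ self-adjoint. We put
\[
K=-iH-\tfrac12L^\dag L,\qquad \cL X=K^\dag X+XK+L^\dag XL,
\]
so that $\cL$ is the Lindblad generator. For $f\in L^2(\mathbb R_+)$, the
restrictions to $[0,t]$ and $(t,\infty)$ are $f_{t]}$ and $f_{(t}$. Observation
times lie in $[0,T]$, with $T$ finite and arbitrary. Differential equations are
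meant in integral form, and stochastic integrands are evaluated at left limits.

\section{The Open System and Its Measurement Record}
\label{sec:model}

\subsection{The Unitary Evolution}

The Fock space $\fF$ over $L^2(\mathbb R_+)$ is the closed span of the
exponential vectors $e(f)$, with $\langle e(f),e(g)\rangle=\exp\int f^*g$. It
factorizes as $\fF_{t]}\otimes\fF_{(t}$, with
$e(f)=e(f_{t]})\otimes e(f_{(t})$. The vacuum and the one photon vectors are the
first two coefficients in
\begin{equation}
e(zf)=|0\rangle+z|1_f\rangle+O(z^2).\label{expand}
\end{equation}

The evolution is the solution of the Hudson--Parthasarathy equation
\cite{HP84,Par92}
\[
dU=\{(S-I)\,d\Lambda+L\,dB^\dag-L^\dag S\,dB+K\,dt\}U,\qquad U(0)=I.
\]
The operator $U(t)$ is unitary and acts trivially on $\fF_{(t}$, and
$U(t)U(s)^\dag$ acts trivially on $\fF_{s]}$ for $s\le t$. In matrix elements
the equation reads
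\[
\frac{d}{dt}\langle\zeta\otimes e(f),U(t)\,\eta\otimes e(\alpha)\rangle
=\langle\zeta\otimes e(f),\{f^*\alpha(S-I)+f^*L-\alpha L^\dag S+K\}(t)\,
U(t)\,\eta\otimes e(\alpha)\rangle
\]
for $\zeta,\eta\in\fh$. This holds for all $f,\alpha\in L^2$, since both sides
of the integrated identity are continuous in $f$ and $\alpha$. We divide out the
future overlap $\exp\int_t^\infty f^*\alpha$. The partial inner product
$x(t)=\langle e(f_{t]})|\,U(t)\,\eta\otimes e(\alpha_{t]})\rangle\in\fh$ then
satisfies
\begin{equation}
\dot x=(K+f^*L)x+\alpha(f^*-L^\dag)Sx,\qquad x(0)=\eta.\label{ode}
\end{equation}
Nothing else from quantum stochastic calculus will be used.

The detector measures the commuting family $Y(s)=U(s)^\dag Z(s)U(s)$, where
$Z=B+B^\dag$ for homodyne detection and $Z=\Lambda$ for counting. By the
properties just listed,
\begin{equation}
Y(s)=U(t)^\dag Z(s)U(t),\qquad s\le t.\label{nd}
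\end{equation}
We write $y$ for the recorded path, $\cF_t$ for its history up to time $t$, and
$X(t)=U(t)^\dag XU(t)$.

\subsection{The Input States and the Filtering Equations}

We consider two families of unit vectors $\phi_k\in\fF$. To each index $k$ we
attach an amplitude $a_k(t)$ and an index $k'$, which record that annihilating a
photon at time $t$ turns $\phi_k$ into $a_k(t)\phi_{k'}$:
\begin{itemize}
\item[(a)] $\phi_0=|0\rangle$ and $\phi_1=|1_\xi\rangle$, where $\xi\in L^2$ and
$\|\xi\|=1$. Here $a_0=0$, $a_1=\xi$ and $0'=1'=0$. We put
$w(t)=\int_t^\infty|\xi|^2$.
\item[(b)] $\phi_k=e^{-\|\alpha_k\|^2/2}e(\alpha_k)$ for distinct
$\alpha_1,\dots,\alpha_n\in L^2$. Here $a_k=\alpha_k$ and $k'=k$.
\end{itemize}
Let $g_{jk}=\langle\phi_j,\phi_k\rangle$. A \emph{weight matrix} is a positive
semidefinite matrix $\gamma$ with $\sum\gamma_{jk}g_{jk}=1$. It describes the
field state $\sum\gamma_{jk}|\phi_k\rangle\langle\phi_j|$, and every
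superposition or mixture of the $\phi_k$ has this form. The system starts in a
unit vector $\eta$; a mixed initial state is reduced to this case by
purification. Put
\[
\EE_{jk}[A]=\langle\eta\otimes\phi_j,A\,\eta\otimes\phi_k\rangle,\qquad
\EE_\gamma=\sum_{jk}\gamma_{jk}\EE_{jk},
\]
and let $\sP_\gamma$ be the law of the record in the state $\EE_\gamma$. The
\emph{filter} $\pi_t(X)$ is the conditional expectation of $X(t)$ given the
record \cite{BHJ07}. That is, it is the $\cF_t$-measurable function such that
\begin{equation}
\EE_\gamma[X(t)F(Y)]=\int\pi_t(X)\,F\,d\sP_\gamma
\quad\text{for all bounded $\cF_t$-measurable }F.\label{def}
\end{equation}

For an array $\mu=(\mu^{jk})$ of linear functionals of $X$, define
\begin{align*}
\cG^{jk}\mu(X)&=\mu^{jk}(\cL X)+a_j^*\mu^{j'k}(S^\dag[X,L])
 +a_k\mu^{jk'}([L^\dag,X]S)+a_j^*a_k\mu^{j'k'}(S^\dag XS-X),\\
\cH^{jk}\mu(X)&=\mu^{jk}(XL+L^\dag X)+a_j^*\mu^{j'k}(S^\dag X)
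 +a_k\mu^{jk'}(XS),\\
\cJ^{jk}\mu(X)&=\mu^{jk}(L^\dag XL)+a_j^*\mu^{j'k}(S^\dag XL)
 +a_k\mu^{jk'}(L^\dag XS)+a_j^*a_k\mu^{j'k'}(S^\dag XS).
\end{align*}
In this notation the results of \cite{GJNC} fit into one statement.

\medskip\noindent\textbf{Theorem.}
Let $G$ be bounded, let $(\phi_k)$ be the family (a) or (b), and let $\gamma$
and $p$ be weight matrices.

\smallskip
(i) The expectations $\varpi^{jk}_t(X)=\EE_{jk}[X(t)]$ satisfy the master
equations $\dot\varpi^{jk}=\cG^{jk}\varpi$.

\smallskip
(ii) There are functionals $\pi_t^{jk}$, adapted to the record, with
$\pi^{jk}_0(X)=g_{jk}\langle\eta,X\eta\rangle$, which satisfy
$\sP_p$-almost surely
\begin{align}
d\pi^{jk}&=\cG^{jk}\pi\,dt+(\cH^{jk}\pi-\kappa\,\pi^{jk})\,dW,
& dW&=dy-\kappa\,dt, & \kappa&=\sum_{jk}p_{jk}\cH^{jk}\pi(I),\label{hom}\\
d\pi^{jk}&=\cG^{jk}\pi\,dt+(\nu^{-1}\cJ^{jk}\pi-\pi^{jk})\,dN,
& dN&=dy-\nu\,dt, & \nu&=\sum_{jk}p_{jk}\cJ^{jk}\pi(I),\label{count}
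\end{align}
for homodyne detection and counting respectively. Under $\sP_p$, the process $W$
is a Wiener process, and the counting record has intensity $\nu$. One has
$\nu>0$ at every count, and $\nu^{-1}dN$ stands for $\nu^{-1}dy-dt$.

\smallskip
(iii) Suppose that one of the following holds:
\begin{itemize}
\item[(A)] $p=\gamma$;
\item[(B)] the family is (a), $p_{jk}=\delta_{j1}\delta_{k1}$ and $w(t)>0$;
\item[(C)] the family is (b) and
$p_{jk}=\delta_{jk}\gamma_{kk}/\sum_l\gamma_{ll}$.
\end{itemize}
Then $\sP_\gamma\ll\sP_p$ on $\cF_t$, so the equations in (ii) hold on $[0,t]$
for $\sP_\gamma$-almost every record, and the filter for the input $\gamma$ is
\begin{equation}
\pi_t(X)=\frac{\sum_{jk}\gamma_{jk}\pi^{jk}_t(X)}
{\sum_{jk}\gamma_{jk}\pi^{jk}_t(I)}.\label{bayes}
\end{equation}
In case (A) the denominator equals one. In particular $\pi_t=\pi^{11}_t$ for a
pure single photon input.

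\medskip
The matrix $p$ only selects a normalization, and (B) and (C) are the choices
made in \cite{GJNC}. The condition $w(t)>0$ is implicit there, because the
$\pi^{jk}$ are defined by dividing by powers of $w(t)$. Choice (A) covers every
$\gamma$ at all times. Where indices or adjoints differ from those printed in
the preprint of \cite{GJNC}, we have corrected misprints. For example, the forms
of the $\pi^{01}$ equation and of $\kappa$ in case (B) are forced by
$\pi^{01}(X)=\pi^{10}(X^\dag)^*$ and $\pi^{11}(I)=1$.

\subsection{State Vectors as Functions of the Record}

Let $\sP$, with expectation $\sE$, be Wiener measure for homodyne detection and
the law of the unit rate Poisson process for counting. We identify $\fF_{t]}$
with $L^2(\cF_t,\sP)$ by the unitary map that sends $e(f_{t]})$ to
\begin{equation}
e^f_t=\exp\Big(\int_0^tf\,dy-\frac12\int_0^tf^2ds\Big)\quad\text{(homodyne)},
\qquad e^f_t=e^{t/2}\prod_{t_i\le t}f(t_i)\quad\text{(counting)},\label{iso}
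\end{equation}
where the $t_i$ are the count times. This map turns $Z(s)$, $s\le t$, into
multiplication by $y(s)$. The first case is the Wiener--It\^o--Segal
isomorphism \cite{Par92,Mey}. The second is the description of a Fock vector by
its $r$-photon amplitudes on $0<t_1<\dots<t_r\le t$, where the factor $e^{t/2}$
compensates for the Poisson weight $e^{-t}dt_1\cdots dt_r$.

The vector $\Psi^k_t=U(t)\,\eta\otimes\phi_k$ is now a function of the record
with values in $\fh\otimes\fF_{(t}$. Taking inner products in that space, define
\[
\sigma^{jk}_t(X)=\langle\Psi^j_t,X\Psi^k_t\rangle,\qquad
\sigma^\gamma_t=\sum_{jk}\gamma_{jk}\sigma^{jk}_t,\qquad
D^\gamma_t=\sigma_t^\gamma(I).
\]
By (\ref{nd}) we have $X(t)F(Y)=U(t)^\dag(X\otimes F(Z))U(t)$ for bounded
$\cF_t$-measurable $F$, and so
\begin{equation}
\EE_{jk}[X(t)F(Y)]=\sE[\sigma^{jk}_t(X)F].\label{born}
\end{equation}
Since $\gamma\ge0$, the functional $\sigma^\gamma_t$ is positive, and it
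vanishes wherever $D^\gamma_t$ does. Comparing (\ref{born}) with (\ref{def})
gives
\begin{equation}
\frac{d\sP_\gamma}{d\sP}\Big|_{\cF_t}=D^\gamma_t,\qquad
\pi_t(X)=\frac{\sigma^\gamma_t(X)}{D^\gamma_t}
\quad\sP_\gamma\text{-a.s.}\label{ratio}
\end{equation}
The whole problem is therefore to find $\Psi^k_t$.

\subsection{The Classical Product Rule}

We say that an adapted $\fh$-valued process $\psi$ has \emph{coefficients}
$(u,v)$ if
\begin{equation}
d\psi=v\,dt+u\,dy\quad\text{(homodyne)},\qquad
d\psi=(v+\tfrac12\psi)\,dt+(u-\psi)\,dy\quad\text{(counting)}.\label{coef}
\end{equation}
For example, by (\ref{iso}) the process $e^f\zeta$, $\zeta\in\fh$, has
coefficients $(fe^f\zeta,0)$ for both detectors. Let $m$ be the $\sP$-martingale
$y(t)$ or $y(t)-t$ respectively. For two such processes,
\begin{gather}
d\langle\psi,X\tilde\psi\rangle=
\{\langle v,X\tilde\psi\rangle+\langle\psi,X\tilde v\rangle
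+\langle u,X\tilde u\rangle\}\,dt+h\,dm,\label{prod}\\
h=\langle u,X\tilde\psi\rangle+\langle\psi,X\tilde u\rangle
\quad\text{(homodyne)},\qquad
h=\langle u,X\tilde u\rangle-\langle\psi,X\tilde\psi\rangle
\quad\text{(counting)}.\notag
\end{gather}
The first case is It\^o's product rule \cite{Met}. In the second, one uses the
Leibniz rule between counts and notes that $\psi$ jumps to $u$ at a count. The
drift in (\ref{prod}) is the same for the two detectors, which lets us treat
them together.

We only meet finite linear systems, in which $u$ and $v$ are obtained from the
unknowns by deterministic operators with norms in $L^2[0,T]$. Such a system has
a unique right-continuous solution with left limits and
$\sE\sup_{t\le T}\|\psi_t\|^2<\infty$. Indeed, Doob's inequality and the It\^o
isometry bound the mean square supremum of the $r$th Picard difference by
$C^{r+1}/r!$. Consequently $|h_t|\le c(t)\Xi$, where $\sE\,\Xi<\infty$ and the
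deterministic function $c$ is in $L^2[0,T]$ (homodyne) or $L^1[0,T]$ (counting).
Thus $\sE(\int|h|^2dt)^{1/2}<\infty$ or $\sE\int|h|\,dt<\infty$ respectively,
and $\int h\,dm$ is a martingale of mean zero.

\section{Single Photon Inputs}
\label{sec:photon}

We now prove the theorem for family (a). We keep the symbols $a_k$ and $k'$, so
that the calculations also apply to family (b). The choice of family matters
only in deriving (\ref{odek}), in passing from (\ref{tau}) to (\ref{zakai}), and
in the proof of absolute continuity.

\subsection{The Wave Function}
\label{sec:wave}

Let $(\psi^k)$ solve the linear system (\ref{coef}) with coefficients and
initial values
\begin{equation}
u^k=L\psi^k+a_kS\psi^{k'},\qquad v^k=K\psi^k-a_kL^\dag S\psi^{k'},\qquad
\psi^k_0=\langle0|\phi_k\rangle\,\eta.\label{wave}
\end{equation}
Let $\phi_k^{t]}\in\fF_{t]}$ be the component of $\phi_k$ with no photons after
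time $t$. Here $\phi_0^{t]}=|0\rangle$ and
$\phi_1^{t]}=|1_{\xi_{t]}}\rangle$. We claim that
\begin{equation}
U(t)\,\eta\otimes\phi_k^{t]}=\psi^k_t.\label{claim}
\end{equation}

Fix $f\in L^2$ and pair both sides with $e(f_{t]})$. On the left we obtain
$x^k(t)=\langle e(f_{t]})|\,U(t)\,\eta\otimes\phi^{t]}_k\rangle$. Put
$\alpha=z\xi$ in (\ref{ode}) and compare the coefficients of $1$ and $z$, using
(\ref{expand}), whose remainder for $e(z\xi_{t]})$ is uniform in $t$. This gives
\begin{equation}
\dot x^k=(K+f^*L)x^k+a_k(f^*-L^\dag)Sx^{k'},\qquad
x^k(0)=\langle0|\phi_k\rangle\,\eta.\label{odek}
\end{equation}
On the right we obtain $\sE[(e^f_t)^*\psi^k_t]$. The product rule (\ref{prod}),
applied to $e^f\zeta$ and $\psi^k$ with $X=I$, gives
\[
\frac{d}{dt}\sE[(e^f)^*\psi^k]=\sE[(e^f)^*(v^k+f^*u^k)],
\]
and by (\ref{wave}) this is again (\ref{odek}), with the same initial values. A
linear differential equation with integrable coefficients has only one solution,
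and the exponential vectors are total. This proves (\ref{claim}).

The photon arrives either before or after time $t$, that is,
$\phi_1=\phi_1^{t]}\otimes|0\rangle+\phi_0^{t]}\otimes|1_{\xi_{(t}}\rangle$.
Since $U(t)$ acts trivially on the future,
\begin{equation}
\Psi^0_t=\psi^0_t\otimes|0\rangle,\qquad
\Psi^1_t=\psi^1_t\otimes|0\rangle+\psi^0_t\otimes|1_{\xi_{(t}}\rangle.
\label{Psi-a}
\end{equation}

\subsection{The Linear Filter and the Master Equation}

Put $\tau^{jk}(X)=\langle\psi^j,X\psi^k\rangle$. Substitution from (\ref{wave})
gives
\begin{align*}
\langle u^j,X\psi^k\rangle+\langle\psi^j,Xu^k\rangle&=\cH^{jk}\tau(X),\\
\langle u^j,Xu^k\rangle&=\cJ^{jk}\tau(X),\\
\langle v^j,X\psi^k\rangle+\langle\psi^j,Xv^k\rangle
&=\tau^{jk}(K^\dag X+XK)-a_j^*\tau^{j'k}(S^\dag LX)-a_k\tau^{jk'}(XL^\dag S).
\end{align*}
The last two lines add up to $\cG^{jk}\tau(X)+a_j^*a_k\tau^{j'k'}(X)$. Write
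$\cM^{jk}\mu=\cH^{jk}\mu$ for homodyne detection and
$\cM^{jk}\mu=\cJ^{jk}\mu-\mu^{jk}$ for counting. The product rule becomes
\begin{equation}
d\tau^{jk}=\cG^{jk}\tau\,dt+\cM^{jk}\tau\,dm+a_j^*a_k\tau^{j'k'}dt.\label{tau}
\end{equation}

The last term is cancelled by the part of the field that has not yet arrived. By
(\ref{Psi-a}), $\sigma^{11}=\tau^{11}+w\tau^{00}$, while
$\sigma^{jk}=\tau^{jk}$ for the other three entries. The equations for those
entries contain neither $\tau^{11}$ nor the last term of (\ref{tau}). To the
equation for $\tau^{11}$ we add
\[
d(w\tau^{00})=-|\xi|^2\tau^{00}dt+w\,(\cG^{00}\tau\,dt+\cM^{00}\tau\,dm).
\]
The first term removes the last term of (\ref{tau}). The second replaces
$\tau^{11}$ by $\sigma^{11}$ in $\cG^{11}\tau$ and $\cM^{11}\tau$, because
$a_0=0$. Hence, for all $j,k$,
\begin{equation}
d\sigma^{jk}=\cG^{jk}\sigma\,dt+\cM^{jk}\sigma\,dm,\qquad
\sigma_0^{jk}(X)=g_{jk}\langle\eta,X\eta\rangle.\label{zakai}
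\end{equation}
By (\ref{born}) we have $\varpi^{jk}_t(X)=\sE[\sigma^{jk}_t(X)]$. Taking
expectations in (\ref{zakai}) proves part (i).

\subsection{The Filter for Quadrature Measurements}
\label{sec:hom}

For either detector write $D=D^p$ and define
\begin{equation}
\pi_t^{jk}=\sigma_t^{jk}/D_t.\label{pijk}
\end{equation}
By (\ref{ratio}), $D$ is the density process of $\sP_p$, and $D_0=1$. Since
$\cG^{jk}\sigma(I)=0$, Eq.~(\ref{zakai}) gives $dD=\ell\,dm$ with
$\ell=\sum p_{jk}\cM^{jk}\sigma(I)$. For such a density process, Girsanov's
theorem \cite[Sec.~III.3]{JS} says that $\inf_{t\le T}D_t>0$ holds
$\sP_p$-almost surely, and that $m-\int(\ell/D)\,dt$ is a local martingale under
$\sP_p$. In particular (\ref{pijk}) is well defined under $\sP_p$.

For homodyne detection $\ell=\kappa D$. Thus $W$ is a continuous local
martingale with quadratic variation $t$, and by L\'evy's theorem it is a Wiener
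process. Also $d(1/D)=(\kappa^2dt-\kappa\,dy)/D$, so
\[
d\pi^{jk}=\cG^{jk}\pi\,dt+\cH^{jk}\pi\,dy
+\pi^{jk}(\kappa^2dt-\kappa\,dy)-\kappa\,\cH^{jk}\pi\,dt.
\]
This is (\ref{hom}).

\subsection{The Filter for Photon Counting Measurements}
\label{sec:count}

Now $\ell=(\nu-1)D$, and Girsanov's local martingale is $N=y-\int\nu\,dt$. Thus
$\nu$ is the intensity. Between counts,
$\dot\sigma^{jk}=\cG^{jk}\sigma-\cJ^{jk}\sigma+\sigma^{jk}$ and
$\dot D=(1-\nu)D$, so
\[
\dot\pi^{jk}=\cG^{jk}\pi-\cJ^{jk}\pi+\nu\,\pi^{jk}.
\]
At a count, $\sigma^{jk}$ jumps to $\cJ^{jk}\sigma$ and $D$ jumps to $\nu D$.
Since $D$ stays positive, $\nu>0$ there, and $\pi^{jk}$ jumps to
$\nu^{-1}\cJ^{jk}\pi$. These two rules are (\ref{count}), and part (ii) is
proved.

\subsection{Combinations of the Photon and the Vacuum}
\label{sec:comb}

For part (iii) it is enough to show that
\begin{equation}
D^p_t=0\quad\Longrightarrow\quad D^\gamma_t=0.\label{ac}
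\end{equation}
Indeed, (\ref{ratio}) then gives $\sP_\gamma\ll\sP_p$ on $\cF_t$, and dividing
the numerator and denominator of $\sigma^\gamma_t(X)/D^\gamma_t$ by $D^p_t$
gives (\ref{bayes}). In case (A) there is nothing to check, and the denominator
is $D^\gamma_t/D^p_t=1$. In case (B),
$D^p_t=\|\psi^1_t\|^2+w(t)\|\psi^0_t\|^2$ vanishes only if
$\Psi^0_t=\Psi^1_t=0$. This completes the proof for family (a).

The stochastic master equations are the same equations read by duality. Write
$\pi^{jk}(X)=\mathrm{tr}\{(\rho^{jk})^\dag X\}$, where $\rho^{jk}$ is the
partial trace of $|\Psi^j\rangle\langle\Psi^k|/D$ over $\fF_{(t}$. Then
(\ref{hom}) and (\ref{count}) hold for $\rho^{jk}$, with $\cG^{jk}\pi$,
$\cH^{jk}\pi$ and $\cJ^{jk}\pi$ replaced respectively by
\begin{gather*}
K\rho^{jk}+\rho^{jk}K^\dag+L\rho^{jk}L^\dag+a_j[S\rho^{j'k},L^\dag]
+a_k^*[L,\rho^{jk'}S^\dag]+a_ja_k^*(S\rho^{j'k'}S^\dag-\rho^{j'k'}),\\
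L\rho^{jk}+\rho^{jk}L^\dag+a_jS\rho^{j'k}+a_k^*\rho^{jk'}S^\dag,\\
L\rho^{jk}L^\dag+a_jS\rho^{j'k}L^\dag+a_k^*L\rho^{jk'}S^\dag
+a_ja_k^*S\rho^{j'k'}S^\dag.
\end{gather*}
The conditional state is $\sum\gamma_{kj}\rho^{jk}$ divided by its trace.

\subsection{An Illustrative Example}

The condition $w(t)>0$ cannot in general be dropped from (B). Take $G=(I,0,0)$
and count photons. On the record with no counts, $\psi^0_t=e^{t/2}\eta$ and
$\psi^1_t=0$, so (B) gives $\pi^{00}_t(I)=1/w(t)$. For a pulse of finite
duration this diverges as the pulse ends, although the record has probability
$\gamma_{00}+\gamma_{11}w(t)$, which stays positive if $\gamma_{00}>0$. The
normalization (A) remains valid.

\section{Superpositions of Coherent Inputs}
\label{sec:cat}

We turn to family (b) and supply the three steps that depend on the family.

\subsection{The Wave Function and the Master Equation}

Here $\phi_k^{t]}=e^{-\|\alpha_k\|^2/2}e((\alpha_k)_{t]})$, so (\ref{odek}) is a
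constant multiple of (\ref{ode}) with $\alpha=\alpha_k$. The argument of
Section~\ref{sec:wave} therefore proves (\ref{claim}), and
\[
\Psi^k_t=\psi^k_t\otimes e((\alpha_k)_{(t}),\qquad
\sigma^{jk}_t=r_{jk}(t)\,\tau^{jk}_t,\qquad
r_{jk}(t)=\exp\int_t^\infty\alpha_j^*\alpha_k.
\]
Since $k'=k$, Eq.~(\ref{tau}) is a linear equation for the single entry
$\tau^{jk}$. As $\dot r_{jk}=-\alpha_j^*\alpha_kr_{jk}$, multiplication by
$r_{jk}$ removes its last term. This gives (\ref{zakai}), and hence part (i).

\subsection{The Filters for Quadrature and Counting Measurements}

Sections~\ref{sec:hom} and \ref{sec:count} used only (\ref{ratio}) and
(\ref{zakai}), so they prove part (ii). By Section~\ref{sec:comb}, it remains to
check (\ref{ac}) in case (C). If $D^p_t=0$, then $\Psi^k_t=0$ for every $k$ with
$\gamma_{kk}>0$. For every other $k$, the $k$th row and column of $\gamma$
vanish because $\gamma\ge0$. Hence $D^\gamma_t=0$, and the theorem is proved.

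We remark that in case (C) the Wiener property of $W$, stated in \cite{GJNC},
must be read under the law $\sP_p$ of the diagonal mixture. It can fail under
$\sP_\gamma$. Take $G=(I,0,0)$ and $\alpha_1=-\alpha_2=i\beta$, with $\beta\ne0$
real and supported in $[0,T]$, and let the input be proportional to
$\phi_1+\phi_2$. Then $\kappa=0$ and $W=y$, while by (\ref{iso}) the density
$D^\gamma_T$ is proportional to $\cos^2\int_0^T\beta\,dy$. The innovations under
the actual law of the record are given by the choice (A).

\section{Conclusion}
\label{sec:end}

For bounded $(S,L,H)$ and ideal detection, the single photon and cat state
filters are the equations obeyed by normalized inner products of the solutions
of the linear system (\ref{wave}). The quantum dynamics enters through the
ordinary differential equation (\ref{ode}), and the detector through the choice
between Wiener and Poisson measure. The proof also gives a way to compute the
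filters: for a pure initial system state it suffices to propagate two vectors in
case (a), or $n$ uncoupled vectors in case (b), in place of an array of coupled
nonlinear operator equations.

\end{document}
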